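# How Short Can the Horizon of a Forced Generative Diffusion Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Doob's $h$-transform steers a diffusion on a Hilbert space to a target measure in any time $T>0$. This paper determines how much of that freedom survives when the steering function is learned with excess loss $\varepsilon$. For targets at Rényi divergence $M$ from the Gaussian reference, the shortest usable horizon has order $M/(a\log(1/\varepsilon))$, where $a$ is the spectral gap of the reference process. Below it, no sampler succeeds, however often it evaluates the learned function. Above it, polynomially many evaluations suffice, although Langevin initialisation can take exponential time. The sampler rests on a dimension-free continuation of the steering function to times at which it was never trained. For targets with a bounded potential, shorter horizons remain usable. We show that the logarithm of their cost is given, up to logarithmic factors, by the eigenvalue counting function of the drift, capped at $M$.

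## 1. Introduction

Diffusion models (Song et al., 2021) are now routinely formulated on function spaces, so that their behaviour does not deteriorate with the resolution of the data (Pidstrigach et al., 2024). Their usual analysis needs a noising time long enough for the data to be forgotten, and there has been sustained interest in shortening it (De Bortoli et al., 2021; Franzese et al., 2023).

Pieper-Sethmacher and Paulin (2026), henceforth PP, force a variance preserving SPDE (VP-SPDE) to reach the target at an arbitrary time $T$. The forced process starts from a non-Gaussian law $\mu_0^h$, which they sample by Langevin steps driven by the learned steering function. Their Proposition 6.1 bounds the Wasserstein error by
$$(\varepsilon_{\rm Init}+\varepsilon_{\rm Loss}^{1/2})\,e^{\mathrm{Lip}\cdot T}+\varepsilon_{\rm Num},$$
with the initialisation error $\varepsilon_{\rm Init}$ entering as a hypothesis. They leave open how to choose $T$ and the number of Langevin steps, and how the roughness $\gamma$ of the noise affects the method.

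This work asks what the best possible sampler can achieve from a steering function trained on $[0,T]$. The recent sharp query bounds for diffusion sampling (Xun and Price, 2026; Wang and Zhang, 2026; Chen et al., 2026) do not answer this. They grant access to scores up to a noise level at which the data are nearly Gaussian.

### 1.1. Challenges and Approach

After a short noising time, the modes of a target can still be separated by regions of exponentially small mass. Langevin dynamics rarely crosses these regions, and the loss hardly sees them. One might therefore expect a short horizon to require both exponential accuracy and exponentially many evaluations. It turns out that accuracy alone suffices.

At a fixed point $x$, the steering function is a ratio of two functions that are analytic in time. We fit such a ratio to the learned values and evaluate it far outside the training interval.

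The difficulty is stability. At time $\tau$, only a fraction of order $T/\tau$ of the correct digits survives, while the density can be of size $e^M$ at complex times. We therefore work in a domain with a logarithmically curved boundary. There, hypercontractivity reduces the factor $e^M$ to $e^{O(M/(a\tau))}$. Both exponents now scale as $1/\tau$, so one condition on $T\log(1/\varepsilon)$ covers every time the sampler needs.

### 1.2. Contribution

Theorem 3.1 is the continuation estimate. Theorem 4.1 locates the critical horizon up to universal constants, for every covariance and every $\gamma$. Proposition 4.2 shows that the resulting sampler improves exponentially on Langevin initialisation. Theorem 5.1 gives nearly matching bounds on the cost of shorter horizons for bounded potentials, including the exact exponent $e^{(1+o(1))M}$ for very short ones.

## 2. Setup

Let $H$ be a separable Hilbert space and $\nu=\mathcal N(0,C)$, where $Ce_j=c_je_j$ and $c_1\ge c_2\ge\dots>0$. For $\gamma\in(0,1]$, the VP-SPDE is
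$$dX_t=-AX_t\,dt+\sqrt Q\,dW_t,\qquad X_0\sim\nu,\qquad A=\tfrac12C^{-\gamma},\quad Q=C^{1-\gamma}.$$
A noise schedule $\beta$ can be removed by a time change, so our $T$ stands for $\int\beta$. Write $a_j=\frac12c_j^{-\gamma}$ and $a=a_1$.

We use the coordinates $x_j=\langle x,e_j\rangle/\sqrt{c_j}$, which are independent standard normals under $\nu$. With $\sigma_j(\tau)^2=1-e^{-2a_j\tau}$ and $\xi\sim\nu$, set
$$P_\tau g(x)=\mathbb E\,g\big((e^{-a_j\tau}x_j+\sigma_j(\tau)\xi_j)_j\big),\qquad \mathcal Dg=(\sqrt{2a_j}\,\partial_jg)_j .$$
For a target $\mu=f\nu$, define
$$h_\tau=P_\tau f,\qquad \pi_\tau=h_\tau\nu,\qquad u(\tau,x)=\mathcal D\log h_\tau(x)\in\ell^2 .$$
Here $\tau$ is the remaining time. In the notation of PP, $h(t,\cdot)=h_{T-t}$ and $\mu_0^h=\pi_T$, and $u(\tau,x)$ is the coefficient sequence of $Q^{1/2}s(T-\tau,x)$.

A learned steering function is a measurable map $\hat u:(0,T]\times H\to\ell^2$. Its excess loss is
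$$\mathcal E(\hat u;\mu)=\int_0^T\!\!\int|\hat u-u|^2\,d\pi_\tau\,d\tau .$$
This is the score-matching objective of PP with its irreducible part removed. We consider the target classes
$$\mathcal P_M=\Big\{f\nu:\int f^2d\nu\le e^M\Big\},\qquad \mathcal B_M=\{f\nu: f\propto e^{-\Phi},\ 0\le\Phi\le M\}\subset\mathcal P_M .$$
The first is a ball in the Rényi divergence of order two. The second contains Bayesian posteriors with a bounded misfit.

A *sampler* is a randomised procedure that evaluates $\hat u$ at adaptively chosen arguments and returns a point of $H$. It knows all parameters, but has no other access to $\mu$. Only evaluations are counted.

Let $N(\mathcal C)\in\{0,1,\dots,\infty\}$ be the least number of evaluations with which some sampler comes within total variation $\delta$ of $\pi_\eta$, for all $\mu\in\mathcal C$ and all $\hat u$ with $\mathcal E(\hat u;\mu)\le\varepsilon$. The case $\eta=T$ is the initialisation problem. Small $\eta$ gives the slightly noised target of PP, Section 6.1.

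**Assumption 2.1.** Throughout, $M\ge1$, $0<\eta\le T\le1/a$, $0<\delta\le1/4$ and $0<\varepsilon<1$.

We abbreviate
$$L=\log(1/\varepsilon),\qquad \ell=\log\frac{eM}{\delta a\eta}.$$
The letters $K$ and $c$ denote large and small universal constants.

## 3. Continuation of Doob's $h$-transform

Fix an integer $m\ge1$, a time $\tau\ge T$ and a point $x$. On the half-plane $\operatorname{Re}w>0$, let
$$\psi(w)=\tfrac T2+Tw+a^{-1}\log(1+aTw).$$
Let $w_*>0$ solve $\psi(w_*)=\tau$. Draw $U$ uniformly from $[0,1]$ and put, for $k=1,\dots,m$,
$$w_k=\frac18+\frac{k-1+U}{8m},\qquad \tau_k=\psi(w_k)\in[T/2,T],\qquad y_k=\sqrt T\,\hat u(\tau_k,x).$$

Consider scalar functions $g$ and sequence-valued functions $G$ in the Hardy space of the half-plane, with norm
$$\|G\|^2=\sup_{r>0}\frac1{2\pi}\int|G(r+iy)|^2\,dy .$$
Minimise
$$\mathcal J(g,G)=\|g\|^2+\|G\|^2+e^{8m}\sum_{k=1}^m|G(w_k)-g(w_k)y_k|^2\quad\text{subject to } g(w_*)=1,$$
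and set $\tilde u(\tau,x)=G(w_*)/\sqrt T$.

The minimiser is unique, and real on the real axis by symmetry. It is a combination of the reproducing kernels $1/(w+w_k)$ and $1/(w+w_*)$. Hence $\tilde u$ is a linear combination of the $y_k$, computed from their Gram matrix by linear algebra in dimension $m+1$.

**Theorem 3.1.** *Let $\mu\in\mathcal P_M$ and $\mathcal E(\hat u;\mu)\le e^{-12m}$. For every $\tau\ge T$ and $X\sim\pi_\tau$ independent of $U$,*
$$\mathbb E\Big[\big(\sqrt T\,|\tilde u(\tau,X)-u(\tau,X)|\big)^{1/2}\Big]\le\frac{20\tau}T\exp\Big(\frac{4M}{4+a\tau}-\frac{mT}{16\tau}\Big).$$

*Remark 3.2.* No smoothness of $f$ or $\hat u$ is assumed, and $f$ need not be bounded below. The spectrum enters only through $a$.

For $\tau<T$, we define $\tilde u(\tau,\cdot)$ by the same recipe with $T$ replaced by $\tau$. With $T_\tau=\min\{T,\tau\}$, the theorem then gives, for all $\tau>0$,
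$$\operatorname{err}(\tau):=\mathbb E\Big[\big(\sqrt{T_\tau}\,|\tilde u-u|(\tau,X)\big)^{1/2}\Big]\le\frac{20\tau}{T_\tau}\exp\Big(\frac{4M}{4+a\tau}-\frac{mT_\tau}{16\tau}\Big).\tag{1}$$

## 4. The critical horizon

The continued function lets us run the forced process over a longer horizon $\bar\tau$. Let $\Delta=(\bar\tau-\eta)/S$ and $t_i=\eta+i\Delta$. For $i=S,\dots,1$, with fresh randomness at each step, set
$$Y_{i-1,j}=e^{-a_j\Delta}Y_{i,j}+\frac{\sigma_j(\Delta)^2}{\sqrt{2a_j}}\,\tilde u_j(t_i,Y_i)+\sigma_j(\Delta)\,\xi_{i,j}.\tag{2}$$
For $\bar\tau=\ell/a$ one may start from $Y_S\sim\nu$, with no Langevin steps. The next theorem shows that this works down to the shortest horizon at which anything works, up to a constant factor.

**Theorem 4.1.** *For every $C$ and $\gamma$, the following hold.*

*(i) If $aTL\ge K(M+\ell^2)$, the scheme (2) gives*
$$N(\mathcal P_M)\le K\,\frac{M\ell\,(M+\ell^2)}{\delta^2a^2\eta T}.$$

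*(ii) If $M\ge K$, $aT\le c$ and $aTL\le cM$, then $N(\mathcal P_M)=\infty$. More precisely, there are $\mu_\pm\in\mathcal P_M$ and a single $\hat u$ with $\mathcal E(\hat u;\mu_\pm)\le\varepsilon$ that have the following property. For each $\tau\in[0,T]$, every probability measure on $H$ is at total variation distance at least $3/8$, and at $\mathcal W_2$-distance at least $\sqrt{c_1M}/7$, from one of $\pi_\tau^\pm$.*

Thus, for $M\ge\ell^2$, the cost passes from infinite to polynomial at $T\asymp M/(aL)$. The initialisation used by PP does not benefit from this transition. It discretises the Langevin diffusion
$$dZ_t=(-Z_t+C\,s(0,Z_t))\,dt+\sqrt{2C}\,dW_t,\qquad Z_0\sim\nu,$$
which is slow even with the exact steering function.

**Proposition 4.2.** *If $M\ge K$ and $aT\le c$, there is $\mu\in\mathcal P_M$ such that $\mathrm{TV}(\operatorname{Law}Z_t,\pi_T)>1/4$ for all $t\le\exp(M/(100aT))$.*

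*Remark 4.3.* In Theorem 4.1(ii), the true and learned steering functions are Lipschitz in $x$, uniformly in time, as PP assume. Taking $\tau=T$ shows that no procedure based on $\hat u$ can make $\varepsilon_{\rm Init}$ small for both targets, even at excess loss $e^{-cM/(aT)}$.

## 5. Bounded potentials

For $\mu\in\mathcal B_M$, the density between modes cannot fall below $e^{-M}$. A loss of $e^{-K(M+\ell)}$ then suffices for sampling, even far below the critical horizon. The obstacle becomes finding the modes. Define
$$\mathfrak n(r)=\#\{j:a_j\le r\},\qquad \theta=\frac M{TL}.$$
Roughly, continuation handles the coordinates with $a_j\gg\theta$, and the others must be searched.

**Theorem 5.1.** *Let $L\ge K(M+\ell)$. For every $C$ and $\gamma$,*
$$c\min\{M,\mathfrak n(c\theta)\}-K\ \le\ \log\big(1+N(\mathcal B_M)\big)\ \le\ \min\{M,K\ell\,\mathfrak n(K\ell\theta)\}+K\ell .$$
*Moreover, for each $\vartheta\in(0,1)$ there is $c(\vartheta)>0$ such that $\mathfrak n(c(\vartheta)\theta)\ge2M$ implies*
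$$\log\big(1+N(\mathcal B_M)\big)\ge(1-\vartheta)M-K .$$

The lower bounds need only $L\ge M$. They also hold for $\eta=0$, and use smooth targets and Lipschitz $\hat u$.

### 5.1. The case of Matérn covariances

Let $c_1=1$ and $c_j\asymp j^{-\alpha}$, so that $\mathfrak n(r)\asymp r^{1/(\alpha\gamma)}$ for $r\ge1$. Up to factors and additive terms polynomial in $\ell$, Theorem 5.1 reads
$$\log N(\mathcal B_M)\approx\min\Big\{M,\ \Big(\frac M{T\log(1/\varepsilon)}\Big)^{1/(\alpha\gamma)}\Big\}.$$

For example, fix $\delta$, let $L$ be a large fixed multiple of $M$, and let $\eta=T=M^{-k}$ with $M\to\infty$.

- For $0<k<\alpha\gamma$, the cost is $\exp(M^{k/(\alpha\gamma)+o(1)})$.
- For $k>\alpha\gamma$, the cost is $e^{(1+o(1))M}$, the same exponent as rejection sampling from $\nu$.

*Remark 5.2.* At a given horizon and loss, rougher noise lowers the exponent. This does not contradict the experiments of PP, which favour small $\gamma$, because we do not model how difficult a given loss is to attain.

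## 6. Conclusion

A short horizon must be paid for in accuracy or in evaluations. On $\mathcal P_M$ the price is a loss of $\exp(-\Theta(M/(aT)))$, and once it is paid, Langevin initialisation is unnecessary. On $\mathcal B_M$, accuracy can be exchanged for evaluations at a rate set by the spectrum of $A$.

The upper bounds use exact arithmetic and exponentially small losses, so they mark the limits of the method and are not practical recommendations. The sharp constant in Theorem 4.1 and the logarithmic factors in Theorem 5.1 remain open.

## A. Related Work

### A.1. Diffusion sampling and multimodality

With access to all noise levels and sufficiently accurate scores, sampling in $\mathbb R^d$ takes $\tilde\Theta(\sqrt d)$ evaluations (Xun and Price, 2026; Wang and Zhang, 2026; Chen et al., 2026). Our lower bounds share their device of returning a reference score away from hidden components. Hiding a mode among many disjoint regions is also standard for unsmoothed gradient oracles (He and Zhang, 2025).

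The insensitivity of score matching to mixture weights is known (Wenliang and Kanagawa, 2020; Koehler et al., 2023), as is the exponentially poor isoperimetry of lightly smoothed measures (Chen et al., 2021). Theorem 4.1(ii) and Proposition 4.2 are quantitative instances of these phenomena. To our knowledge, the continuation estimate, the matching polynomial sampler and the two-sided law of Theorem 5.1 are new. Samplers that reuse training data (Koehler et al., 2025) lie outside our model.

### A.2. Analytic continuation

Polynomial approximation of scores over short time windows underlies Gatmiry et al. (2026) and Chen et al. (2026). Closest to our estimator, Wang and Zhang (2026) interpolate the score at a fixed point from random noise levels, on blocks whose width shrinks with the dimension. Liu (2026) combines exact scores at several levels by rational approximation, for Gaussian targets. Our estimator instead extrapolates far outside the trained range, for non-Gaussian targets in infinite dimensions.

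Linearised rational least squares goes back to Levy (1959). The loss of digits under analytic continuation is classical; see Demanet and Townsend (2019) and Trefethen (2020).

## B. Proofs for Section 3

We use the following standard properties of Ornstein–Uhlenbeck semigroups (Nelson, 1973; Janson, 1997; Bakry et al., 2014). Norms $\|\cdot\|_p$ refer to $\nu$.

- **(S1)** $P_\tau=e^{-\tau\mathcal A}$ for a self-adjoint $\mathcal A\ge0$ on $L^2(\nu)$, and $\|\mathcal Dg\|_2^2=2\|\mathcal A^{1/2}g\|_2^2$. Cylindrical polynomials form a core for $\mathcal D$. Also $h_\tau>0$ almost everywhere for $\tau>0$.
- **(S2)** $\|P_\tau g\|_2\le\|g\|_p$ for $p=1+e^{-2a\tau}$.
- **(S3)** $\partial_jP_\tau g(x)=e^{-a_j\tau}\sigma_j(\tau)^{-1}\,\mathbb E[\xi_j\,g(\cdots)]$, with the argument of $g$ as in the definition of $P_\tau$.
- **(S4)** $\operatorname{Ent}(\tau)=\mathrm{KL}(\pi_\tau\|\nu)$ satisfies $\operatorname{Ent}(t)-\operatorname{Ent}(t')=\int_t^{t'}I$, where $I(\tau)=\frac12\int|u|^2d\pi_\tau$ is non-increasing.

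**Lemma B.1.** *(a) If $\mu\in\mathcal P_M$, then $\|h_\tau\|_2\le\exp(Me^{-2a\tau})$ and $\operatorname{Ent}(\tau)\le\min\{M,2Me^{-2a\tau}\}$.*

*(b) If $0\le g\le1$, then $|\mathcal DP_\tau g|^2\le\frac2\tau(P_\tau g)^2\log(1/P_\tau g)$. In particular, $|u(\tau,\cdot)|^2\le2M/\tau$ for $\mu\in\mathcal B_M$.*

*Proof.* (a) For $p\in[1,2]$, Jensen's inequality gives $\int f^pd\nu=\int f^{p-1}d\mu\le e^{M(p-1)}$. Apply (S2), and use $\operatorname{Ent}(\tau)\le\log\|h_\tau\|_2^2\le M$.

(b) By (S3), the component of $\mathcal DP_\tau g$ along a unit vector is $\mathbb E[Zg]$, where $Z$ is a centred Gaussian of variance at most $\sup_j2a_j/(e^{2a_j\tau}-1)\le1/\tau$. The measure with density $g/P_\tau g$ has relative entropy at most $\log(1/P_\tau g)$. By the entropy inequality, the mean of $Z$ under it is at most $\sqrt{2\log(1/P_\tau g)/\tau}$. For the last claim take $g=e^{-\Phi}$. ∎

**Lemma B.2.** *Let $\varphi$ be holomorphic with $|\varphi|\le1$ on $\operatorname{Re}\zeta>0$. Suppose $|\varphi(\zeta_k)|\le e^{-4m}$ at $\zeta_k=1+2(k-1+U)/m$ for $k=1,\dots,m$. Then $|\varphi(\zeta)|\le3e^{-2m/\zeta}$ for real $\zeta\ge3$.*

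*Proof.* Let $B(\zeta)=\prod_l(\zeta-\zeta_l)/(\zeta+\zeta_l)$, and let $B_k$ omit the $k$th factor. These products are bounded by one. The nodes lie in $[1,3]$, so
$$|B_k(\zeta_k)|\ge\frac{(k-1)!\,(m-k)!}{(3m)^{m-1}},\qquad \sum_k\frac1{|B_k(\zeta_k)|}\le\frac{(6m)^{m-1}}{(m-1)!}\le(6e)^m\le e^{3m}.$$
The interpolant $p=\sum_k\varphi(\zeta_k)B_k/B_k(\zeta_k)$ therefore satisfies $|p|\le e^{-m}$.

Since $\varphi-p$ vanishes at the nodes, the maximum principle gives $|\varphi-p|\le2|B|$. For $\zeta\ge3$, each factor of $B$ lies between $0$ and $(\zeta-1)/(\zeta+1)\le e^{-2/\zeta}$. The claim follows. ∎

*Proof of Theorem 3.1.* On the positive axis $T\le\psi'\le2T$. This gives $\tau_k\in[T/2,T]$ and $\tau/(4T)\le w_*\le\tau/T$.

**Step 1: the true numerator and denominator.** Let
$$\omega(w)=\frac1{1+w}\exp\Big(-\frac M{1+aTw}\Big),\qquad F(w)=\omega(w)\big(P_{\psi(w)}f,\ \sqrt T\,\mathcal DP_{\psi(w)}f\big).$$
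By (S1), $F$ is holomorphic with values in $L^2(\nu;\mathbb C\oplus\ell^2)$.

Put $r=\operatorname{Re}\psi(w)-T/2\ge a^{-1}\log|1+aTw|$. Since $2T\lambda e^{-T\lambda}\le1$ for $\lambda\ge0$, the spectral theorem bounds the norms of both $P_{\psi(w)}f$ and $\sqrt T\,\mathcal DP_{\psi(w)}f$ by $\|P_rf\|_2$. By Lemma B.1(a),
$$\|P_rf\|_2\le\exp\frac M{|1+aTw|^2}\le\exp\Big(\operatorname{Re}\frac M{1+aTw}\Big).$$
Hence $\|F(w)\|_2^2\le2/|1+w|^2$, and $F$ has Hardy norm at most one.

The Hardy space with values in $L^2(\nu)$ and the $L^2(\nu)$ space with values in the Hardy space are the same Hilbert tensor product. So there are Hardy functions $F(\cdot,x)$ with
$$\int\|F(\cdot,x)\|^2\,d\nu(x)\le1 .$$
For each fixed $w>0$, they satisfy $F(w,x)=\omega(w)h_{\psi(w)}(x)\,(1,\sqrt T\,u(\psi(w),x))$ for almost every $x$. By Fubini's theorem, this identity holds at $w_*,w_1,\dots,w_m$ for almost every $(x,U)$.

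**Step 2: the size of the objective.** The pair
$$(g_0,G_0)=\frac{F(\cdot,x)}{\omega(w_*)h_\tau(x)}$$
is feasible, and $G_0(w_*)=\sqrt T\,u(\tau,x)$. Let $J_0=\mathcal J(g_0,G_0)$. Since $0<\omega(w_k)\le1$,
$$\sqrt{J_0}\le\frac{V}{\omega(w_*)h_\tau(x)},\qquad V=\|F(\cdot,x)\|+e^{4m}\sqrt T\sum_kh_{\tau_k}(x)\,|\hat u-u|(\tau_k,x).$$
Averaging over $U$ turns the sum into $8m$ times an integral over $w\in[1/8,1/4]$. Cauchy–Schwarz and $\psi'\ge T$ give
$$\mathbb E_U\!\int V\,d\nu\le1+e^{4m}m\sqrt{8\mathcal E}\le2 .$$
Under $\pi_\tau$ the factor $h_\tau$ cancels, so
$$\mathbb E\sqrt{J_0}\le\frac2{\omega(w_*)}\le\frac{4\tau}T\exp\frac{4M}{4+a\tau}.\tag{3}$$

**Step 3: comparison of the two ratios.** Let $(g,G)$ be the minimiser, so that $\mathcal J(g,G)\le J_0$. Put $\Xi=g_0G-gG_0$. Then $\Xi(w_*)=\sqrt T(\tilde u-u)(\tau,x)$.

Hardy functions obey $|G(w)|^2\le\|G\|^2/(2\operatorname{Re}w)$. Hence $|\Xi|\le8J_0$ on $\operatorname{Re}w>1/16$. At the nodes,
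$$|\Xi(w_k)|=\big|g_0\,(G-gy_k)-g\,(G_0-g_0y_k)\big|(w_k)\le4e^{-4m}J_0 .$$
Apply Lemma B.2, with $\zeta=16w-1$, to the component of $\Xi/(8J_0)$ along any unit vector. As $3\le16w_*-1\le16\tau/T$, we obtain
$$\sqrt T\,|\tilde u-u|(\tau,x)\le24J_0\,e^{-mT/(8\tau)} .$$
Take square roots and use (3), noting that $4\sqrt{24}<20$. ∎

## C. Proofs for Section 4

### C.1. The upper bound

The next lemma adapts the telescoping Fisher information argument of Conforti et al. (2025) to an unbounded drift.

**Lemma C.1.** *If $\mu\in\mathcal P_M$ and $\Delta\le\eta$, the chain (2) satisfies*
$$\mathrm{TV}(\operatorname{Law}Y_0,\pi_\eta)\le\mathrm{TV}(\operatorname{Law}Y_S,\pi_{\bar\tau})+3\sqrt{M\Delta/\eta}+2\sum_{i=1}^S\operatorname{err}(t_i).$$

*Proof.* By data processing we may assume $Y_S\sim\pi_{\bar\tau}$. By reversibility, the kernel
$$\frac{h_t(y)}{h_{t+\Delta}(x)}P_\Delta(x,dy)$$
maps $\pi_{t+\Delta}$ to $\pi_t$. Call the chain with these kernels the exact chain.

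Write $g_j=\partial_j\log h_{t+\Delta}(x)$ and $\sigma_j=\sigma_j(\Delta)$. By (S3), $y_j-e^{-a_j\Delta}x_j$ has mean $\sigma_j^2e^{a_j\Delta}g_j$ under the exact kernel. Let $Y^\circ$ be the chain (2) with $u$ in place of $\tilde u$. By the Cameron–Martin formula, its kernel has density
$$\exp\sum_j\Big(g_j(y_j-e^{-a_j\Delta}x_j)-\tfrac12\sigma_j^2g_j^2\Big)$$
with respect to $P_\Delta(x,\cdot)$. The series can be integrated termwise under the exact kernel, since $P_\Delta(h_t^2)(x)<\infty$ almost everywhere.

The relative entropy of the exact kernel with respect to this one, averaged over $x\sim\pi_{t+\Delta}$, is therefore
$$\operatorname{Ent}(t)-\operatorname{Ent}(t+\Delta)-\mathbb E\sum_j\sigma_j^2\big(e^{a_j\Delta}-\tfrac12\big)g_j^2\ \le\ \Delta\big(I(t)-I(t+\Delta)\big).$$
Here we used (S4) and $(1-e^{-2z})(e^z-\frac12)\ge z$ for $z\ge0$. The sum over all steps is at most $\Delta I(\eta)\le M\Delta/\eta$. By Pinsker's inequality, the path laws of $Y^\circ$ and of the exact chain are within $d=\sqrt{M\Delta/\eta}$ in total variation.

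At step $i$, the kernels of $Y$ and $Y^\circ$ differ in total variation by at most
$$q_i(x)=\mathbb E_U\min\{1,\sqrt\Delta\,|\tilde u-u|(t_i,x)\},\qquad\text{and}\qquad \int q_i\,d\pi_{t_i}\le\operatorname{err}(t_i).$$
Couple the two chains maximally until they separate, and let $\Sigma=\sum_iq_i(Y_i^\circ)$. The probability of separating at a step where the running sum is at most one is bounded by $\mathbb E\min\{1,\Sigma\}$. So is $\mathbb P(\Sigma>1)$. Comparison with the exact chain gives
$$\mathbb E\min\{1,\Sigma\}\le d+\sum_i\operatorname{err}(t_i).$$
The total error is at most $3d+2\sum_i\operatorname{err}(t_i)$. ∎

We always take $\bar\tau\le\ell/a$ and $S=\lceil144M\bar\tau/(\delta^2\eta)\rceil$. Then $S=e^{O(\ell)}$, and the middle term in Lemma C.1 is at most $\delta/4$.

*Proof of Theorem 4.1(i).* Take $\bar\tau=\ell/a$, $Y_S\sim\nu$ and $m=\lceil K_1(M+\ell^2)/(aT)\rceil$, with a constant $K_1\ge64$. The hypothesis gives $12m\le L$ when $K\ge24K_1$.

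By Lemma B.1(a) and Pinsker's inequality, $\mathrm{TV}(\nu,\pi_{\bar\tau})\le\sqrt M e^{-\ell}\le\delta/2$.

For $T\le\tau\le\bar\tau$, the exponent in (1) is at most
$$\frac{4M-K_1(M+\ell^2)/16}{a\tau}\le-\frac{K_1\ell}{16}.$$
For $\tau<T$, it is at most $M-m/16\le-K_1\ell/16$. The prefactor in (1) is at most $20\ell e^\ell$. Thus $2\sum_i\operatorname{err}(t_i)\le\delta/4$ for a large universal $K_1$.

Lemma C.1 now gives total error at most $\delta$. The sampler makes $Sm$ evaluations, which is the stated bound. ∎

### C.2. Hidden modes

The following construction serves for Theorem 4.1(ii) and for the lower bounds of Theorem 5.1. Let $\Psi$ be the standard normal upper tail. Jensen's inequality gives, for $t\ge0$,
$$\Psi(t)=\tfrac12e^{-t^2/2}\,\mathbb Ee^{-t|\xi_1|}\ge\tfrac12e^{-t-t^2/2}.\tag{4}$$

Fix $b,\kappa,D>0$ and a set $\mathcal V\subset\{\pm1\}^n$ with pairwise Hamming distances at least $D$. Let $\phi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,2]$ and one on $[3,\infty)$, with $|\phi'|\le2$. For $v\in\mathcal V$, set
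$$\varphi_v(x)=\prod_{j\le n}\phi(v_jx_j/b),\qquad p=\int\varphi_v\,d\nu\ge\Psi(3b)^n,\qquad \mu_v=\frac{\kappa+\varphi_v}{\kappa+p}\,\nu .$$
Write $u_v$ and $\pi^v_\tau$ for the associated objects, and define
$$O_v(r)=\big\{x:\#\{j\le n:v_jx_j\le r\}<D/2\big\}.$$
The sets $O_v(0)$ are disjoint, because each coordinate where $v$ and $v'$ differ contributes to at least one of the two counts.

In the first $n$ coordinates, $O_v(b)$ is at distance at least $b$ from $O_v(0)^c$. Choose a Lipschitz function $\chi_v$ of these coordinates with $\mathbf 1_{O_v(b)}\le\chi_v\le\mathbf 1_{O_v(0)}$, and put $\hat u_v=\chi_vu_v$. Both $u_v$ and $\hat u_v$ are bounded and Lipschitz, uniformly in time.

**Lemma C.2.** *Suppose $\Lambda:=Db^2/(16a_nT)\ge1$. Then, for $0\le\tau\le T$,*
$$\pi^v_\tau(O_v(b)^c)\le\frac{\kappa+e^{-2\Lambda}}p,\qquad \mathcal E(\hat u_v;\mu_v)\le\frac2pe^{-\Lambda}.$$

*Proof.* Let $x\notin O_v(b)$. For $\varphi_v$ to be non-zero after noising, at least $D/2$ specified coordinates must each receive a signed noise of at least $b$. These noises are independent, with variances at most $2a_n\tau$. Hence
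$$P_\tau\varphi_v(x)\le e^{-2\Lambda T/\tau},$$
which gives the first claim.

By Lemma B.1(b) and $z\log(1/z)\le\sqrt z$, at such $x$ we have
$$h_\tau|u_v|^2=\frac{|\mathcal DP_\tau\varphi_v|^2}{(\kappa+p)(\kappa+P_\tau\varphi_v)}\le\frac2{p\tau}e^{-\Lambda T/\tau}.$$
On $O_v(b)$ the error vanishes. Finally, $\int_0^T\tau^{-1}e^{-\Lambda T/\tau}d\tau\le e^{-\Lambda}/\Lambda$. ∎

*Proof of Theorem 4.1(ii).* Take $n=D=1$, $\mathcal V=\{\pm1\}$ and $b=\sqrt M/4$. Then $\Lambda=M/(256aT)$, which is at least $4M$ if $aT\le1/1024$. Set $\kappa=e^{-2\Lambda}$.

For large $M$, (4) gives $p\ge e^{-M}$. The densities of $\mu_\pm$ are at most $1/p$, so $\mu_\pm\in\mathcal P_M$.

Let $\hat u=\hat u_++\hat u_-$. Lemma B.1(b) and direct differentiation give
$$|u_\pm(\tau,x)|^2\le\min\Big\{\frac{6\Lambda}\tau,\ \frac{8a}{b^2\kappa^2}\Big\}.$$
Splitting at $\tau=\kappa^2T$ shows that the integral of this bound over $[0,T]$ is at most $25\Lambda^2$. Since $\hat u_\mp$ vanishes on $O_\pm(b)$, Lemma C.2 yields
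$$\mathcal E(\hat u;\mu_\pm)\le e^M\big(4e^{-\Lambda}+100\Lambda^2e^{-2\Lambda}\big)\le e^{-\Lambda/2}.$$
This is at most $\varepsilon$ when $aTL\le M/512$.

Lemma C.2 also gives $\pi_\tau^\pm(\pm x_1>b)\ge7/8$. Any probability measure assigns mass at most $1/2$ to one of the sets $\{\pm x_1>0\}$. For that sign, every coupling with $\pi^\pm_\tau$ separates the first coordinates by at least $b$ with probability at least $3/8$. This proves the total variation bound, and
$$\mathcal W_2^2\ge\tfrac38c_1b^2\ge c_1M/49 .$$
A sampler has the same output law for both targets, so $N(\mathcal P_M)=\infty$. ∎

*Proof of Proposition 4.2.* Let $b=\sqrt M/5$ and
$$\mu=\tfrac12\nu(\cdot\mid x_1\le b)+\tfrac12\nu(\cdot\mid x_1\ge5b).$$
By (4), $\mu\in\mathcal P_M$ for large $M$. Write $\pi_T=\frac12(\nu_1+\nu_2)$ for the two noised components, and let $q=e^{-b^2/(4aT)}=e^{-M/(100aT)}$. If $e^{-aT}\ge4/5$, then
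$$\nu_1(x_1\ge2b)\le q,\qquad\nu_2(x_1\le3b)\le q,\qquad\nu_1\le2\pi_T,\qquad\mathrm{TV}(\nu,\nu_1)\le\Psi(b).$$

Let $\chi(x_1)$ rise linearly from $0$ at $2b$ to $1$ at $3b$, and be constant on either side. The first coordinate of $Z$ is an autonomous reversible diffusion. Denote its semigroup by $R_t$. The spectral theorem gives
$$\|R_t\chi-\chi\|^2_{L^2(\pi_T)}\le t\int(\chi')^2d\pi_T\le tq/b^2 .$$
For $t\le1/q$ it follows that $\mathbb E\chi(Z_t)\le\Psi(b)+q+2/b$, whereas $\int\chi\,d\pi_T\ge(1-q)/2$. The difference exceeds $1/4$ for large $M$. ∎

## D. Proofs for Section 5

### D.1. The lower bounds

Use the construction of Section C.2 with $\kappa=1/(e^M-1)\le2e^{-M}$, so that $\mu_v\in\mathcal B_M$. Suppose that
$$p\ge12e^{-M},\qquad\Lambda\ge2L.\tag{5}$$
Since $L\ge M$, Lemma C.2 gives $\mathcal E(\hat u_v;\mu_v)\le\varepsilon$ and $\pi_\eta^v(O_v(0))\ge3/4$. A valid sampler given $\hat u_v$ must therefore land in $O_v(0)$ with probability at least $1/2$.

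Fix the sampler's randomness, and run it with every answer equal to zero. Its at most $N$ query points and its output meet at most $N+1$ of the disjoint sets $O_v(0)$. For every other $v$, the run with $\hat u_v$ is identical and misses $O_v(0)$. Averaging over $v$ and over the randomness gives
$$N+1\ge|\mathcal V|/2 .$$

By the Gilbert–Varshamov bound, for $0<t<1/2$ and $D=tn$ we can choose $\mathcal V$ with $\log|\mathcal V|\ge n(\log2-\mathsf H(t))$. Here $\mathsf H$ is the binary entropy in nats. It remains to arrange (5).

**First bound.** Let $n=\min\{\mathfrak n(c\theta),\lfloor M/100\rfloor\}$. If $n=0$, the claim is trivial. Otherwise take $D=n/4$ and $b=\frac16\sqrt{M/n}$, so that $\log|\mathcal V|\ge n/8$. By (4) and $a_n\le c\theta$,
$$\log\frac1p\le n\log2+\frac{\sqrt{Mn}}2+\frac M8\le\frac M2,\qquad \Lambda=\frac M{2304\,a_nT}\ge\frac L{2304\,c}.$$
As $M\ge100$, (5) holds for $c\le1/4608$.

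**Second bound.** We may assume $M\ge12$. Choose $t\in(0,1/2)$ with
$$\frac{\log2-\mathsf H(t)}{\log2+2t}\ge1-\vartheta .$$
Take $n=\lfloor(M-3)/(\log2+2t)\rfloor\in[M/4,2M]$, $D=tn$ and $b=t/3$. Then (4) gives $p\ge e^{3-M}$.

With $c(\vartheta)=t^3/1152$, the hypothesis gives $a_n\le c(\vartheta)\theta$, and hence $\Lambda=t^3n/(144a_nT)\ge2L$. So (5) holds, and $\log|\mathcal V|\ge(1-\vartheta)M-4$. ∎

### D.2. The upper bound

Let $\bar M=M+\ell$. Let $K_0$ be a large constant, fixed below, and assume $L\ge K_0\bar M$. Constants in $O(\cdot)$ are universal and do not depend on $K_0$. Consider two choices of parameters:

- **(A)** $n=0$ and $\bar\tau=T$.
- **(B)** $n=\mathfrak n(2K_0\ell\theta)$ and $\bar\tau=\min\{TL/(K_0\bar M),\ \ell/a\}$, used only when $\ell\le M$ and $n\ell\le M$.

We show that, apart from a factor $K_0$, the cost is $e^{M+O(\ell)}$ in case (A) and $e^{O(n\ell+\ell)}$ in case (B). This proves the theorem, because the bound from (A) already suffices whenever (B) is unavailable.

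In both cases $T\le\bar\tau\le\ell/a$. In case (B), moreover, $a_{n+1}\bar\tau\ge\ell$. The choice $m=\lfloor K_0\bar M\bar\tau/(12T)\rfloor$ satisfies $12m\le L$ and $m\le K_0e^{O(\ell)}$. For large $K_0$, (1) gives
$$\operatorname{err}(\tau)\le e^{-K_0\bar M/500},\qquad\eta\le\tau\le\bar\tau.\tag{6}$$
By Lemma C.1, it suffices to sample $\pi_{\bar\tau}$ to within $\delta/2$. We use importance resampling with the usual second-moment analysis (see Agapiou et al., 2017). Put $\delta'=\delta/20$.

**Step 1: exact weights.** Split $x=(x',x'')$ after the $n$th coordinate, and correspondingly $\nu=\nu'\otimes\nu''$. Let $B\subset\mathbb R^n$ be the centred ball of radius $\rho=\sqrt{8\bar M}$. For $n=0$ it is a point of volume one. Since $h_{\bar\tau}\le e^M$ and $n\le M$,
$$\pi_{\bar\tau}(x'\notin B)\le e^M2^{n/2}e^{-\rho^2/4}\le e^{-2\ell}\le\delta'.$$

Let $\lambda=\mathrm{Unif}(B)\otimes\nu''$. The restriction of $\pi_{\bar\tau}$ to $\{x'\in B\}$ has $\lambda$-density
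$$W(x)=|B|\,(2\pi)^{-n/2}e^{-|x'|^2/2}\,h_{\bar\tau}(x).$$
Let $h''$ be the $\nu''$-density of $x''$ under $\pi_{\bar\tau}$. Given $x''$, the law of $x'$ is a mixture of Gaussians with variances $\sigma_j(\bar\tau)^2\ge aT/2$. Hence $W\le(2\rho/\sqrt{\pi aT})^n\,h''$, and
$$\int W^2d\lambda\le e^{O(n\ell)}\|h''\|_2^2 .\tag{7}$$
In case (A), $\|h''\|_2^2\le e^M$. In case (B), Lemma B.1(a) applied to the coordinates $j>n$ gives $\|h''\|_2^2\le\exp(2Me^{-2\ell})\le e$.

Draw $x^1,\dots,x^R$ independently from $\lambda$, and select one with probability proportional to $W(x^i)$. Let $w=W/\int Wd\lambda$. By Jensen's inequality, the selected point has $\lambda$-density at least
$$\frac{Rw}{w+R-1}\ge w\Big(1-\frac wR\Big).$$
Its distance from $w\lambda$ is therefore at most $4R^{-1}\int W^2d\lambda$. By (7), this is at most $\delta'$ with $R=e^{M+O(\ell)}$ in case (A), and with $R=e^{O(n\ell+\ell)}$ in case (B). In both cases $R=e^{O(\bar M)}$.

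**Step 2: weights from the true steering function.** Draw one more point $x^0\sim\lambda$. The selection depends on the target only through
$$r_i=\log h_{\bar\tau}(x^i)-\log h_{\bar\tau}(x^0).$$
Join $x^0$ to $x^i$ by a path $x(t)$, $t\in[0,1]$. In $x'$ the path is linear. In $x''$ it is the Maurey–Pisier rotation (Pisier, 1986),
$$x''(t)=\cos(\pi t/2)\,(x^0)''+\sin(\pi t/2)\,(x^i)''.$$
For each $t$ we have $|\dot x'(t)|\le2\rho$, and $\frac2\pi\dot x''(t)\sim\nu''$ is independent of $x(t)$ and $\dot x'(t)$.

The point $x'(t)$ lies in $B$ and has Lebesgue density at most $2^n/|B|\le2^n$. It is independent of $x''(t)\sim\nu''$. Since $h_{\bar\tau}\ge e^{-M}$, it follows that
$$\operatorname{Law}x(t)\le e^{O(\bar M)}\nu\le e^{O(\bar M)}\pi_{\bar\tau}.\tag{8}$$

Almost surely,
$$r_i=\int_0^1Z_i(t)\,dt,\qquad Z_i(t)=\sum_j\frac{u_j(\bar\tau,x(t))}{\sqrt{2a_j}}\,\dot x_j(t).$$
Indeed, the corresponding identity holds for cylindrical polynomials. It passes to $\log h_{\bar\tau}$, which lies in the domain of $\mathcal D$, by (S1), (8) and the independence just noted.

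Let $\Gamma=\sqrt{M/(aT)}$. By Lemma B.1(b), the $L^k$ norm of $Z_i(t)$ is at most $2\Gamma(\rho+\sqrt k)$ for $k\ge2$. Estimate $r_i$ by averaging $Z_i$ over $q$ independent uniform times. Symmetrisation and Khintchine's inequality, applied conditionally on the endpoints, bound the $L^k$ norm of the error by
$$4\Gamma(\rho+\sqrt k)\sqrt{k/q}.$$
Take $k=\lceil\log(R/\delta')\rceil=O(\bar M)$, and choose $q=e^{O(\ell)}$ so that this norm is at most $\delta'/e$. By Markov's inequality, all $R$ estimates are then $\delta'$-accurate with probability at least $1-\delta'$.

**Step 3: weights from the learned steering function.** Replace $u$ by $\tilde u$ in each of the $Rq$ evaluations, with fresh randomness, and call the results $\tilde Z_i$. The series converge almost surely, because $\dot x''(t)$ is independent of $\tilde u(\bar\tau,x(t))\in\ell^2$. The same independence and (8) give
$$\mathbb E|\tilde Z_i(t)-Z_i(t)|^{1/2}\le e^{O(\bar M)}\operatorname{err}(\bar\tau).$$
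Now $Rq=e^{O(\bar M)}$. By (6), Markov's inequality and a union bound, a large universal $K_0$ makes all $Rq$ differences at most $\delta'$ with probability at least $1-\delta'$.

Outside an event of probability $2\delta'$, every weight is therefore correct up to a factor $e^{\pm2\delta'}$. This changes the selection probabilities by at most $4\delta'$ in total variation. Together with Step 1, the total error is at most $8\delta'\le\delta/2$.

Running (2) from the selected point completes the sampler. It makes $(Rq+S)m$ evaluations, which is the claimed cost. ∎
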